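# A Primal–Dual Bound for the Covariance and Spectral Gap of Non-Smooth Log-Concave Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rates for proximal Langevin algorithms are usually expressed through the strong convexity of the data term. In ill-posed imaging problems this constant is essentially zero, and the posterior is confined by a non-smooth regularizer instead. We quantify this confinement. For every log-concave density whose potential is a finite sum of convex terms, we prove that the inverse covariance dominates a sum of local matrices. Each is a covariance of the dual variable of one term, weighted by the inexactness of that variable as a subgradient. The inequality needs no smoothness or symmetry, has constant one in every dimension, and is attained by Laplace distributions.

We apply it to proper total variation posteriors on a periodic grid with Gaussian noise, for any linear forward operator and any data. It determines the covariance in all directions, up to a factor depending only on the noise level, the column norms of the operator, the regularization parameter and the largest posterior mean of the local contrast. It determines the Langevin spectral gap up to a further logarithm of the dimension. For deblurring with bounded mean contrast, the resulting lower bound on the gap does not involve the smallest singular value of the blur. We also bound the error in the posterior mean caused by inexact proximal points of a Lipschitz regularizer, and we bound the covariance of a polytope by its cone volumes.

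**Keywords.** Langevin Sampling, Posterior Covariance, Spectral Gap, Total Variation, Moment Maps

**MSC codes.** 60E15, 65C05, 65J22, 52A40, 68U10

## 1 Introduction

The covariance matrix of an imaging posterior answers two practical questions. It gives the uncertainty of every linear feature of the image. For a log-concave posterior, its largest eigenvalue also gives the relaxation time of Langevin diffusion, up to a logarithm [14]. At realistic image sizes the matrix cannot be stored, and an empirical covariance is singular until there are more samples than pixels.

The analysis of proximal Langevin methods usually avoids this matrix by assuming a strongly convex data term. Ehrhardt, Kuger and Schönlieb [9] prove that errors of size $\varepsilon$ in the proximal mapping add at most $2\varepsilon/\lambda_F$ to the bound on the squared Wasserstein error, where $\lambda_F$ is the strong convexity constant. For a strongly ill-conditioned blur, as in their experiments, $\lambda_F$ is tiny and this bound says little. The chain nevertheless performs well, presumably because the total variation (TV) prior controls the frequencies removed by the blur. Curvature arguments do not readily confirm this, since the Hessian of anisotropic TV vanishes almost everywhere.

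We measure the confinement with two objects that appear in [9] for other purposes: the dual samples and the $\varepsilon$-subdifferential. If the dual variable of a term fluctuates, that term acts on the posterior like a quadratic penalty. We show that these penalties add up without loss. Suppose, for instance, that the potential is
$$\frac{\|Ax-y\|^2}{2\sigma^2}+\alpha\sum_e|\langle b_e,x\rangle|,$$
that $X$ is a posterior sample, and that $Z_e=\langle b_e,X\rangle$ and $\theta_e=\alpha\,\mathbb E\operatorname{sign}Z_e$. Then
$$\operatorname{Cov}(X)^{-1}\succeq\frac{A^\top A}{\sigma^2}+\sum_e\frac{\alpha^2-\theta_e^2}{1+\alpha\mathbb E|Z_e|+\theta_e\mathbb EZ_e}\,b_eb_e^\top .\tag{1.1}$$
Three scalar means per edge thus control the variance of all linear features at once.

Section 2 fixes the setting and defines the general form of the matrix in (1.1). Section 3 proves the inequality. Section 4 applies it to Langevin sampling, TV deblurring and hard constraints.

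### 1.1 Related Work

The convex-analytic study of proximal Langevin algorithms was developed in [8, 18] and extended to inexact proximal points in [9]. Recent guarantees for composite targets improve the dependence on accuracy or dimension [15, 20, 21]. They take a strong convexity or isoperimetric constant as an input. Our aim is to identify that constant.

Barthe and Klartag [1] bound the spectral gap of even log-concave perturbations of the product Laplace distribution up to logarithms. Posteriors with nonzero data are generally not even. Gaussian approximations with a precision matrix of the form (1.1) are common in variational inference [19]. We know of no earlier theorem comparing such a matrix with the true precision in every direction, for arbitrary data and without a loss in the dimension.

Our proof uses the moment map of Cordero-Erausquin and Klartag [7] and the associated diffusion operator [10, 13]. The second-order computation in Lemma 3.2, the density argument in Lemma 3.3 and the termwise use of the Cauchy–Schwarz inequality follow the proof of the logarithmic Brunn–Minkowski inequality announced in [17], which concerns even measures and even functions. We claim no credit for those ideas. We need them without symmetry, so we prove them in full and use no statement from [17]. The steps we add are to apply them to the non-linear part of the score, which reverses the Cramér–Rao inequality, and to reach arbitrary convex terms by an exact lifting.

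### 1.2 Contributions

Our main result, Theorem 3.4, is a sharp lower bound on the inverse covariance of any log-concave density with a composite potential. Non-smooth terms, Poisson likelihoods and hard constraints are allowed. It yields a lower bound on the spectral gap (Corollary 4.1). For a smooth data term and a Lipschitz regularizer, it also bounds the bias of the inexact proximal Langevin estimate of the mean, without strong convexity (Corollary 4.2).

For TV posteriors with Gaussian noise we prove a matching upper bound on the inverse covariance (Theorem 4.3). The ratio of the two bounds is at most polynomial in local parameters. One of these is the largest posterior mean of the local contrast, which we do not estimate from the data. For general potentials no matching bound holds (Remark 4.6).

## 2 A Precision Matrix Built from Dual Samples

### 2.1 Problem Formulation

Let $X$ have density
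$$\mu^*(x)\propto e^{-V(x)},\qquad V=F+\sum_{i=1}^nG_i,\qquad x\in\mathbb R^d .$$

**Assumption 2.1.** The functions $F,G_1,\dots,G_n:\mathbb R^d\to\mathbb R\cup\{\infty\}$ are proper, convex and lower semicontinuous, and $0<\int e^{-V}<\infty$. The matrix $Q\succeq0$ is such that $F(x)-\frac12x^\top Qx$ is convex. The choice $Q=0$ is allowed.

Under this assumption $V$ grows at least linearly [5]. Hence $X$ has a mean $\bar x$ and a positive definite covariance matrix $\Sigma$. Every term has an affine minorant and $\mathbb E|V(X)|<\infty$, so each $G_i(X)$ is integrable. Almost surely, $X$ is an interior point of $\operatorname{dom}V$ at which all $G_i$ are differentiable. The *dual samples* are
$$Y_i:=\nabla G_i(X).$$

**Example 2.2.** For Gaussian noise take $F(x)=\|Ax-y\|^2/(2\sigma^2)$ and $Q=A^\top A/\sigma^2$. Isotropic TV has one term $\alpha\|B_ix\|$ per pixel, where $B_ix\in\mathbb R^2$ is the discrete gradient at pixel $i$. Anisotropic TV has one term $\alpha|\langle b_e,x\rangle|$ per edge, where $\langle b_e,x\rangle$ is the difference across the edge.

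### 2.2 Existing Covariance Bounds

For regular potentials, the Cramér–Rao and Brascamp–Lieb [3] inequalities give
$$\big(\mathbb E[\nabla V\nabla V^\top]\big)^{-1}\preceq\Sigma\preceq\mathbb E\big[(\nabla^2V)^{-1}\big].\tag{2.1}$$
The upper bound gains nothing from a piecewise linear regularizer. The lower bound does detect the kinks, but it cannot be reversed with a universal constant. For $V(x)=\alpha|x|-\theta x$ with $|\theta|<\alpha$,
$$\mathbb E[V'(X)^2]=\alpha^2-\theta^2,\qquad\Sigma^{-1}=\frac{(\alpha^2-\theta^2)^2}{2(\alpha^2+\theta^2)},\tag{2.2}$$
and the ratio is unbounded as $\theta\to\alpha$. The reason is that the rare slope $-\alpha$ is a very poor subgradient at typical points. A reverse inequality has to discount such dual samples.

### 2.3 A Measure of Inexactness for Dual Samples

A vector $p$ belongs to the $\varepsilon$-subdifferential $\partial_\varepsilon G(x)$ exactly when
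$$G(x)+G^*(p)-\langle p,x\rangle\le\varepsilon,$$
where $G^*$ is the convex conjugate. We average this gap over the posterior.

**Definition 2.3.** The *mean inexactness* of $p$ for the term $G_i$ is
$$\varepsilon_i(p):=\mathbb EG_i(X)+G_i^*(p)-\langle p,\bar x\rangle\ge0 .$$
The *local precision* $\Omega_i$ is defined by
$$v^\top\Omega_iv:=\inf_{c\in\mathbb R}\mathbb E\left[\frac{(\langle Y_i,v\rangle-c)^2}{1+\varepsilon_i(Y_i)}\right],\qquad v\in\mathbb R^d.\tag{2.3}$$

The proof of Theorem 3.4 shows that (2.3) is finite. It is a weighted variance, and therefore a positive semidefinite quadratic form. If $G_i$ involves only a few pixels, then $\Omega_i$ is supported on those pixels and depends only on their marginal law.

**Example 2.4.** Let $G_i(x)=\alpha|\langle b,x\rangle|$ with $b\ne0$. Put $Z=\langle b,X\rangle$, $q_\pm=\mathbb P(\pm Z>0)$ and $\theta=\alpha(q_+-q_-)$. The dual sample takes the values $\pm\alpha b$, and their weights in (2.3) are
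$$k_\pm=\frac{q_\pm}{1+\alpha\mathbb E|Z|\mp\alpha\mathbb EZ}.$$
Minimizing over $c$ gives $\Omega_i=\omega\,bb^\top$, where
$$\omega=\frac{4\alpha^2k_+k_-}{k_++k_-}=\frac{\alpha^2-\theta^2}{1+\alpha\mathbb E|Z|+\theta\,\mathbb EZ}.\tag{2.4}$$

**Example 2.5.** If $G_i$ is a seminorm, then $G_i^*(Y_i)=0$ and $|\langle Y_i,\bar x\rangle|\le G_i(\bar x)\le\mathbb EG_i(X)$. Hence
$$\Omega_i\succeq\frac{\operatorname{Cov}(Y_i)}{1+2\,\mathbb EG_i(X)}.\tag{2.5}$$

### 2.4 The Proposed Precision Matrix

We define
$$M:=Q+\sum_{i=1}^n\Omega_i.\tag{2.6}$$
In Example 2.2, this is the normal matrix of a Tikhonov problem with a spatially varying gradient penalty. Its weights are determined by local posterior averages and need $O(d)$ storage.

## 3 Covariance Theory

We first treat smooth, strongly convex potentials, using coordinates adapted to the measure. This gives the result for sums of exponentials. Adding one variable per term extends it to soft maxima of affine functions, and a limit gives the general case.

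### 3.1 Moment Map Coordinates

In Sections 3.1 and 3.2, $\mu\propto e^{-V}$ has mean zero, $V\in C^\infty(\mathbb R^d)$, and $H:=\nabla^2V\succeq\lambda I$ for some $\lambda>0$. Expectations and $\|\cdot\|_2$ refer to $\mu$, and repeated indices are summed.

**Lemma 3.1 ([6, 7, 10, 13]).** There is a smooth convex function $\varphi:\mathbb R^d\to\mathbb R$ such that $e^{-\varphi}$ is a probability density, $\nabla\varphi$ is a diffeomorphism of $\mathbb R^d$ pushing $e^{-\varphi}$ forward to $\mu$, and $0\prec\nabla^2\varphi\preceq\lambda^{-1}I$.

Existence is proved in [7]. For the Hessian bound see [13] and [10, Corollary 2.4]. Smoothness follows by iterating the regularity theory for monotone transport maps on $\mathbb R^d$ [6].

Write $x=\nabla\varphi(z)$ and $\tau(x)=\nabla^2\varphi(z)$. On functions of $x$ we use two families of derivatives,
$$\partial_i=\frac{\partial}{\partial x_i},\qquad D_i=\frac{\partial}{\partial z_i}=\tau_{ij}\partial_j .$$
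The $D_i$ commute, and $D_k\tau_{ij}=\varphi_{ijk}$ is symmetric in all three indices. Integrating by parts in $x$ and in $z$ gives the adjoints in $L^2(\mu)$,
$$\partial_i^*=-\partial_i+\partial_iV,\qquad D_i^*=-D_i+x_i .$$
Consequently,
$$\partial_j^*(\tau_{ij}f)=D_i^*f,\qquad[\partial_k,\partial_i^*]=H_{ki},\qquad[D_k,D_i^*]=\tau_{ki}.\tag{3.1}$$
Define the elliptic operator
$$\mathcal Lu:=D_i^*\partial_iu=\partial_i^*D_iu=\langle x,\nabla u\rangle-\operatorname{tr}(\tau\nabla^2u),$$
and put $\Gamma(f,g)=\langle\tau\nabla f,\nabla g\rangle$ and $\Gamma(f)=\Gamma(f,f)$. For smooth $f,g$ we have $\mathcal L(fg)=f\mathcal Lg+g\mathcal Lf-2\Gamma(f,g)$. If one of them has compact support, then $\mathbb E[f\mathcal Lg]=\mathbb E\Gamma(f,g)$.

### 3.2 Auxiliary Results on the Moment Map

**Lemma 3.2 (after [17]).** Let $u\in C_c^\infty(\mathbb R^d)$ and define
$$U=\nabla^2u,\qquad S=\tau U\tau,\qquad W_l=\partial_j^*S_{jl},\qquad f=\partial_l^*W_l .$$
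Then $f=\mathcal L(\mathcal L-1)u$ and
$$\mathbb Ef^2\ge\mathbb E[W^\top HW]+\mathbb E\operatorname{tr}(HS\tau^{-1}S).\tag{3.2}$$

*Proof.* Let $g=(\mathcal L-1)u$ and $C_{ijk}=\partial_i\partial_j\partial_ku$. By (3.1), $W_l=D_i^*(U\tau)_{il}$. Direct differentiation shows that this expression and $D_lg$ both equal
$$x_i(U\tau)_{il}-\varphi_{ijl}U_{ij}-\tau_{ij}\tau_{lk}C_{ijk}.$$
So $W_l=D_lg$ and $f=\mathcal Lg$. The first commutator in (3.1) gives
$$\mathbb Ef^2=\mathbb E[W^\top HW]+\mathbb E[\partial_mW_l\,\partial_lW_m].\tag{3.3}$$
The matrix $P_{kl}=D_kW_l=D_kD_lg$ is symmetric, and $\partial_mW_l=(\tau^{-1}P)_{ml}$. Expanding the squared Frobenius norm of $\tau^{-1/2}P\tau^{-1/2}-\tau^{1/2}U\tau^{1/2}$ gives
$$\partial_mW_l\,\partial_lW_m=\operatorname{tr}(\tau^{-1}P\tau^{-1}P)\ge2\operatorname{tr}(PU)-\operatorname{tr}(SU).\tag{3.4}$$

We evaluate $\mathbb E\operatorname{tr}(PU)$ in two ways. From $W_l=D_i^*(U\tau)_{il}$ and the second commutator,
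$$\mathbb E\operatorname{tr}(PU)=\mathbb E\operatorname{tr}(SU)+\mathbb E\big[D_k(U\tau)_{il}\,D_iU_{kl}\big].\tag{3.5}$$
From $\operatorname{tr}(PU)=\partial_mW_l\,(\tau U)_{ml}$, the definition of $W$ and the first commutator,
$$\mathbb E\operatorname{tr}(PU)=\mathbb E\operatorname{tr}(HS\tau^{-1}S)+\mathbb E\big[\partial_mS_{jl}\,\partial_j(\tau U)_{ml}\big].\tag{3.6}$$

We claim that the last integrands in (3.5) and (3.6) have a nonnegative sum at each point. Both are invariant under a linear change of $x$ combined with the dual change of $z$. We may therefore assume that $\tau=I$ at the point in question, so that $\partial_k\tau_{ij}=\varphi_{ijk}$ there. Put
$$T_{ijk}=U_{ia}\varphi_{ajk},\qquad\widehat T_{ijk}=\tfrac12(T_{ijk}+T_{jik}).$$
Since $C$ is symmetric, the integrand in (3.5) equals
$$(C_{ikl}+T_{ikl})\,C_{ikl}=\langle C,\,C+\widehat T\rangle .$$
The integrand in (3.6) equals
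$$(C_{jlm}+T_{ljm}+T_{jlm})(C_{jlm}+T_{ljm})=\langle C+2\widehat T,\,C+\widehat T\rangle,$$
because its first factor is symmetric in $j$ and $l$. The sum is $2\|C+\widehat T\|^2$, which proves the claim.

Adding (3.5) and (3.6) now shows that the right side of (3.4) has expectation at least $\mathbb E\operatorname{tr}(HS\tau^{-1}S)$. Together with (3.3), this proves (3.2). ∎

**Lemma 3.3 (after [17]).** Every $f_0\in L^2(\mu)$ that is orthogonal to the affine functions is an $L^2(\mu)$ limit of functions $\mathcal L(\mathcal L-1)u$ with $u\in C_c^\infty(\mathbb R^d)$.

*Proof.* Let $r\in L^2(\mu)$ be orthogonal to all functions of this form. It suffices to show that $r$ is affine. By elliptic regularity $r$ is smooth, and $g=(\mathcal L-1)r$ satisfies $\mathcal Lg=0$.

For $R\ge1$ let $\chi(x)=\chi_0(x/R)$, where $0\le\chi_0\le1$ is smooth, compactly supported and equal to one on the unit ball. Since $\tau$ is bounded,
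$$\Gamma(\chi)\le C_0R^{-2},\qquad|\mathcal L\chi|\le C_0\mathbf 1_{\{\|x\|\ge R\}}.$$
Here and below $C_0$ denotes constants independent of $R$. Testing $\mathcal Lg=0$ with $\chi^6g$ gives
$$\|\chi^3\Gamma(g)^{1/2}\|_2\le C_0R^{-1}\|\chi^2g\|_2.\tag{3.7}$$
Using this and $|\mathcal L(\chi^4)|\le C_0\chi^2$, we obtain
$$\|\chi^2g\|_2^2=\mathbb E\big[r\,(\mathcal L-1)(\chi^4g)\big]=\mathbb E\big[r\big(g\mathcal L(\chi^4)-2\Gamma(\chi^4,g)-\chi^4g\big)\big]\le C_0\|r\|_2\|\chi^2g\|_2 .$$
Hence $g\in L^2(\mu)$. Letting $R\to\infty$ in (3.7) shows that $g$ is constant.

The function $r_1=r+g\in L^2(\mu)$ therefore satisfies $\mathcal Lr_1=r_1$. Testing with $\chi^2r_1$ gives $\mathbb E\Gamma(r_1)<\infty$. For $u=\chi r_1$ it follows that
$$(\mathcal L-1)u=r_1\mathcal L\chi-2\Gamma(\chi,r_1)\longrightarrow0\quad\text{in }L^2(\mu),$$
while $\mathcal Lu$ stays bounded in $L^2(\mu)$. The identity in Lemma 3.2 gives
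$$\mathbb E\operatorname{tr}(\tau U\tau U)=\mathbb E[u\,\partial_l^*\partial_j^*S_{jl}]=\mathbb E[\mathcal Lu\cdot(\mathcal L-1)u]\longrightarrow0 .$$
The integrand on the left is nonnegative, and $U=\nabla^2r_1$ on the ball of radius $R$. Thus $\nabla^2r_1=0$. ∎

### 3.3 The Covariance Inequality

**Theorem 3.4.** Under Assumption 2.1,
$$\Sigma^{-1}\succeq M=Q+\sum_{i=1}^n\Omega_i .$$

The constant one is optimal in every dimension. For $F(x)=-\theta x$ and $G_1(x)=\alpha|x|$, the weight (2.4) equals the value of $\Sigma^{-1}$ in (2.2). Equality persists for products of these laws and for their invertible affine images.

We prepare the proof with two special cases. Call $F$ *regular* if it is smooth, $\nabla^2F\succeq Q$, and $\lambda I\preceq\nabla^2F\preceq\lambda^{-1}I$ for some $\lambda>0$.

**Lemma 3.5.** Let $V=F+\sum_j\psi_j$ be a finite sum, with $F$ regular, $\psi_j(x)=\exp(\langle a_j,x\rangle+b_j)$ and $a_j\ne0$. Under $\mu\propto e^{-V}$, put $m_j=\mathbb E\psi_j$ and $w_j=\operatorname{Cov}(\psi_j,\log\psi_j)$. Then
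$$\Sigma^{-1}\succeq Q+\sum_j\frac{m_j^2}{m_j+w_j}\,a_ja_j^\top.\tag{3.8}$$

*Proof.* Translate so that $\mu$ has mean zero. The first two derivatives of $V$ grow at most exponentially, and $\mu$ has Gaussian tails. Integration by parts therefore gives
$$\mathbb E\nabla V=0,\qquad\mathbb E[\nabla V\,X^\top]=I,\qquad\mathbb E[\nabla V\nabla V^\top]=\mathbb EH .$$
Fix $v\in\mathbb R^d$ and remove the linear part of the score in direction $v$:
$$f_0(x)=\langle v,\nabla V(x)\rangle-\langle\Sigma^{-1}v,x\rangle .$$
Then $f_0$ is orthogonal to the affine functions, and
$$\mathbb Ef_0^2=v^\top(\mathbb EH)v-v^\top\Sigma^{-1}v .$$

Take $u,S,W,f$ as in Lemma 3.2. Since $W_l=\partial_j^*S_{jl}$, we have $\mathbb EW=0$. Hence $\mathbb E[ff_0]=\mathbb E\langle W,\nabla f_0\rangle=\mathbb E[W^\top Hv]$. Expanding $\|f-f_0\|_2^2$ and using (3.2) gives
$$v^\top\Sigma^{-1}v+\|f-f_0\|_2^2\ge\mathbb E\big[(v-W)^\top H(v-W)\big]+\mathbb E\operatorname{tr}(HS\tau^{-1}S).\tag{3.9}$$

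The right side is monotone in $H$, and $H\succeq Q+\sum_j\psi_ja_ja_j^\top$. Because $\mathbb EW=0$, the matrix $Q$ contributes at least $v^\top Qv$.

Now consider one exponential and omit its index. Since $\nabla\psi=\psi a$, integration by parts gives
$$k:=\mathbb E[\psi\langle a,W\rangle]=\mathbb E[\psi\,a^\top Sa],\qquad w=\mathbb E[\psi\langle a,X\rangle]=\mathbb E[\psi\,a^\top\tau a]>0 .$$
The second identity uses $\mathbb E[X_i\psi]=\mathbb E[D_i\psi]$, which follows with a cutoff because $\tau$ is bounded. Pointwise, $a^\top S\tau^{-1}Sa\ge(a^\top Sa)^2/(a^\top\tau a)$. By the Cauchy–Schwarz inequality, the contribution of $\psi$ to (3.9) is
$$\mathbb E\big[\psi\langle a,v-W\rangle^2\big]+\mathbb E\big[\psi\,a^\top S\tau^{-1}Sa\big]\ge\frac{(m\langle a,v\rangle-k)^2}{m}+\frac{k^2}{w}\ge\frac{m^2\langle a,v\rangle^2}{m+w}.$$
These lower bounds do not depend on $u$. By Lemma 3.3, $\|f-f_0\|_2$ can be made arbitrarily small. ∎

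**Lemma 3.6.** Let $F$ be regular and $\eta>0$. Given finitely many affine functions $\ell_{ij}$ with gradients $p_{ij}$, put
$$G_i=\eta\log\sum_je^{\ell_{ij}/\eta},\qquad\pi_{ij}=e^{(\ell_{ij}-G_i)/\eta}.$$
Let $X$ have potential $F+\sum_iG_i$. For every $v\in\mathbb R^d$ there is $c\in\mathbb R^n$ with
$$v^\top\Sigma^{-1}v\ge v^\top Qv+\sum_{i,j}\mathbb E[\pi_{ij}(X)]\,\frac{(\langle p_{ij},v\rangle-c_i)^2}{1+\eta+\mathbb EG_i(X)-\ell_{ij}(\bar x)}.\tag{3.10}$$

*Proof.* On $\mathbb R^d\times\mathbb R^n$ consider the potential
$$\widetilde V(x,s)=F(x)+\sum_is_i+\sum_{i,j}\psi_{ij}(x,s),\qquad\psi_{ij}=e^{(\ell_{ij}(x)-s_i)/\eta}.$$
In the variables $R_i=e^{(G_i(x)-s_i)/\eta}$, the measure $e^{-\widetilde V}\,dx\,ds$ is proportional to
$$e^{-F(x)-\sum_iG_i(x)}\,dx\;\prod_iR_i^{\eta-1}e^{-R_i}\,dR_i .$$
Its $x$-marginal is thus exactly the law of $X$. The $R_i$ are independent of $X$ and have Gamma distributions with shape $\eta$.

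Lemma 3.5 applies to $\widetilde V+\delta\|s\|^2$ for every $\delta>0$, with $\operatorname{diag}(Q,0)$ in place of $Q$. The representation above shows that all moments in (3.8) are finite at $\delta=0$. By dominated convergence, (3.8) also holds for $\widetilde V$.

We have $\psi_{ij}=\pi_{ij}(X)R_i$, with $\mathbb ER_i=\eta$ and $\operatorname{Cov}(R_i,\log R_i)=1$. Writing $q=\mathbb E\pi_{ij}$, we obtain $m_{ij}=\eta q$ and
$$w_{ij}=q+\eta\operatorname{Cov}(\pi_{ij},\log\pi_{ij})\le q-\eta q\,\mathbb E\log\pi_{ij}=q\big(1+\mathbb EG_i(X)-\ell_{ij}(\bar x)\big).$$
The inequality uses $\pi_{ij}\log\pi_{ij}\le0$. The exponent of $\psi_{ij}$ has gradient $(p_{ij},-e_i)/\eta$.

Let $\widetilde\Sigma$ be the covariance of the lifted measure. By (3.8), the right side of (3.10) is at most $(v,c)^\top\widetilde\Sigma^{-1}(v,c)$ for every $c$. The minimum of this expression over $c$ is $v^\top\Sigma^{-1}v$, by the Schur complement formula. ∎

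*Proof of Theorem 3.4.* We first choose the approximation. For a proper, convex, lower semicontinuous function $g$, take a sequence $(p_j,g^*(p_j))$ that is dense in the graph of $g^*$ over its domain. The affine functions $\ell_j=\langle p_j,\cdot\rangle-g^*(p_j)$ have supremum $g$. Put
$$g^N=\frac1N\log\sum_{j\le N}e^{N\ell_j},\qquad\text{so that}\qquad\max_{j\le N}\ell_j\le g^N\le g+\frac{\log N}N .$$
Then $g^N$ is smooth and convex with bounded Hessian, and $g^N\to g$ pointwise. Apply this to each $G_i$ and to $F_0=F-\frac12x^\top Qx$, and set
$$V^N=\tfrac12x^\top Qx+F_0^N+\frac{\|x\|^2}N+\sum_iG_i^N .$$
Lemma 3.6 applies to $V^N$ with $\eta=1/N$. We mark the corresponding expectations, means and covariances with a subscript $N$.

Next we show that the moments converge. Let $\underline V^N\le V^N$ be obtained by replacing each soft maximum with the maximum and dropping $\|x\|^2/N$. These functions are continuous and convex, and they increase to $V$. Fix $x_0\in\operatorname{dom}V$ and a sphere about $x_0$ on which $V\ge V(x_0)+2$. By compactness, some $\underline V^{N_0}$ exceeds $V(x_0)+1$ on this sphere, whereas $\underline V^{N_0}(x_0)\le V(x_0)$. Convexity gives constants $c_0,C_0>0$ with
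$$V^N(x)\ge c_0\|x\|-C_0\qquad(N\ge N_0).$$
By dominated convergence, the normalizing constants converge, $\bar x_N\to\bar x$ and $\Sigma_N\to\Sigma$. Every term of $V^N$ has an affine minorant independent of $N$, so
$$|G_i^N|\,e^{-V^N}\le C_1(1+\|x\|)\,e^{-V^N/2}\qquad(N\ge N_0).$$
The right side has an integrable majorant and tends to zero where $V=\infty$. Hence $\mathbb E_NG_i^N\to\mathbb EG_i(X)$.

Finally we pass to the limit in (3.10). Let $x$ be an interior point of $\operatorname{dom}V$ at which $G_i$ is differentiable. Draw an index $J$ with probabilities $\pi_{ij}^N(x)$, and put $\Delta=G_i(x)-\ell_{iJ}(x)\ge0$. The entropy of $J$ is at most $\log N$, so the mean of $\Delta$ is at most
$$G_i(x)-G_i^N(x)+\frac{\log N}N\longrightarrow0 .$$
Moreover $p_{iJ}\in\partial_\Delta G_i(x)$, and the sets $\partial_\varepsilon G_i(x)$ are compact and decrease to $\{\nabla G_i(x)\}$ as $\varepsilon\downarrow0$. Thus, in probability, $p_{iJ}\to p:=\nabla G_i(x)$ and
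$$\ell_{iJ}(\bar x_N)=\ell_{iJ}(x)+\langle p_{iJ},\bar x_N-x\rangle\longrightarrow\langle p,\bar x\rangle-G_i^*(p).$$
The denominator in (3.10) therefore tends to $1+\varepsilon_i(p)$.

Fix $v$, and pass to a subsequence along which each $c_i^N$ converges in $[-\infty,\infty]$. Apply Fatou's lemma, first over $J$ and then over $x$. The lower limit of the $i$th sum in (3.10) is at least the infimum in (2.3). The left side tends to $v^\top\Sigma^{-1}v$, which completes the proof. ∎

## 4 Applications

In this section $c$ and $C$ denote positive universal constants.

### 4.1 Langevin Sampling Without Strong Convexity

The spectral gap $\lambda_{\rm gap}$ is the largest constant with $\lambda_{\rm gap}\operatorname{Var}f(X)\le\mathbb E\|\nabla f(X)\|^2$ for all locally Lipschitz $f\in L^2(\mu^*)$. It is the rate of convergence in $L^2(\mu^*)$ of the Langevin diffusion, reflected at the boundary if there is one.

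**Corollary 4.1.** Under Assumption 2.1,
$$\lambda_{\rm gap}\ge\frac{c\,\lambda_{\min}(M)}{\log(d+1)}.$$
If $M$ is invertible, then $\operatorname{Var}f(X)\le C\log(d+1)\,\mathbb E[\nabla f^\top M^{-1}\nabla f]$ for all such $f$.

*Proof.* Klartag's theorem [14], after a linear change of variables, states that every log-concave law satisfies $\operatorname{Var}f\le C\log(d+1)\,\mathbb E[\nabla f^\top\Sigma\nabla f]$. Apply Theorem 3.4. ∎

So the diffusion preconditioned by $M^{-1}$ relaxes in time $O(\log(d+1))$. The logarithm comes only from the bound we use for the Kannan–Lovász–Simonovits constant, and any better bound can be substituted.

We next consider the inexact proximal gradient Langevin algorithm of [9], with independent standard Gaussian vectors $\xi^k$:
$$X^{k+2/3}=X^k-\gamma\nabla F(X^k)+\sqrt{2\gamma}\,\xi^k,\qquad\frac{X^{k+2/3}-X^{k+1}}\gamma\in\partial_\varepsilon G(X^{k+1}).$$
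Here $G=\sum_iG_i$, and $\mu^j$ denotes the law of $X^j$.

**Corollary 4.2.** Let Assumption 2.1 hold. Suppose that $\nabla F$ is $L$-Lipschitz, $G$ is $L_G$-Lipschitz, $0<\gamma\le1/L$, and $\mu^0$ has a finite second moment. Put
$$\hat x_K=\frac1K\sum_{k=0}^{K-1}\mathbb EX^{k+2/3},\qquad\kappa=\frac{\mathcal W_2^2(\mu^0,\mu^*)}{2\gamma K}+\gamma\Big(Ld+\frac{L_G^2}2\Big)+\varepsilon .$$
Then $\|M^{1/2}(\hat x_K-\bar x)\|\le C(\sqrt\kappa+\kappa)$.

*Proof.* Let $\mathcal F(\mu)=\int F\,d\mu+\int\mu\log\mu$. The estimates of [8] for the gradient and noise steps, in the form collected in [9, Section 3.3], sum to
$$2\gamma\big(\mathcal F(\mu^{k+2/3})-\mathcal F(\mu^*)\big)\le\mathcal W_2^2(\mu^k,\mu^*)-\mathcal W_2^2(\mu^{k+2/3},\mu^*)+2Ld\gamma^2 .$$
Let $r=\|X^{k+2/3}-X^{k+1}\|$. The $\varepsilon$-subgradient inequality and the Lipschitz bound give, for every $x$,
$$2\gamma\big(G(X^{k+2/3})-G(x)\big)\le\|X^{k+2/3}-x\|^2-\|X^{k+1}-x\|^2+2\gamma\varepsilon+2\gamma L_Gr-r^2 .$$
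The last two terms sum to at most $\gamma^2L_G^2$. Couple $x\sim\mu^*$ optimally with $X^{k+2/3}$, add the two inequalities and sum over $k$. By convexity, $\nu=\frac1K\sum_k\mu^{k+2/3}$ satisfies $\operatorname{KL}(\nu,\mu^*)\le\kappa$.

If $v^\top\Sigma v=1$, then $\langle v,X-\bar x\rangle$ is centred and log-concave with variance one. Its log-Laplace transform is at most $Ct^2$ for $|t|\le c$ [5]. The variational formula for relative entropy gives $t\langle v,\hat x_K-\bar x\rangle\le\kappa+Ct^2$. Optimizing over $t$ and $v$ yields $\|\Sigma^{-1/2}(\hat x_K-\bar x)\|\le C(\sqrt\kappa+\kappa)$. Now apply Theorem 3.4. ∎

For $\kappa\le1$, the squared bias is at most $C\kappa/\lambda_{\min}(M)$. For the posterior mean, $\lambda_{\min}(M)$ thus takes the place of $\lambda_F$ in [9].

### 4.2 TV-Based Deblurring with an Ill-Conditioned Kernel

Consider Example 2.2 on a periodic two-dimensional grid with side lengths at least three. Assume $A\mathbf 1\ne0$, which makes the posterior proper for all data $y$. Let $B$ be the full discrete gradient, and put
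$$L_0=\max_jQ_{jj},\qquad\beta=\sqrt{L_0}+4\alpha,\qquad h=\max_i\mathbb E\|B_iX\| .$$
We call $h$ the *mean contrast*.

**Theorem 4.3.** For every such $A$ and all data $y$, the following hold.

(i) For anisotropic TV, $M=Q+\sum_e\omega_eb_eb_e^\top$ with $\omega_e$ given by (2.4), and
$$M\preceq\Sigma^{-1}\preceq\frac{4\beta}\alpha(1+\beta h)^2\,M .$$
Moreover, $\omega_e\ge\omega_{\rm an}:=2\alpha^2(1+\beta h)^{-1}e^{-2(1+2\beta h)^2}$ for every edge.

(ii) For isotropic TV, with $\omega_{\rm iso}:=c\,\alpha^2(1+\beta h)^{-5}$,
$$Q+\omega_{\rm iso}B^\top B\preceq M\preceq\Sigma^{-1}\preceq Q+2\alpha\beta\,B^\top B .$$

*Proof.* The inequality $M\preceq\Sigma^{-1}$ is Theorem 3.4. The potential is locally Lipschitz, its gradient grows at most linearly, and the density decays exponentially. This justifies the integrations by parts below and the Cramér–Rao bound in (2.1).

We first estimate the score at a pixel $j$. Since $\mathbb E\partial_jV=0$,
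$$\partial_jV=\zeta+(\partial_jG-\mathbb E\partial_jG),\qquad\zeta=\langle Qe_j,X-\bar x\rangle,\qquad|\partial_jG|\le4\alpha .$$
Tilting the posterior by $e^{s\zeta}$ only changes the data. By Theorem 3.4, the tilted covariance $\Sigma_s$ satisfies $\Sigma_s^{-1}\succeq Q$, so $Q\Sigma_sQ\preceq Q$. The log-Laplace transform of $\zeta$ therefore has second derivative at most $L_0$, and $\mathbb Ee^{s\zeta}\le e^{L_0s^2/2}$. It follows that, for every event $E$ of probability $q>0$,
$$\mathbb E(\partial_jV)^2\le\beta^2,\qquad\mathbb E[\partial_jV\mid E]\le8\alpha+\sqrt{2L_0\log(1/q)}.\tag{4.1}$$

(i) Let $\rho_e$ be the density of $Z_e=\langle b_e,X\rangle$. Integration by parts gives $\mathbb E[\nabla V\,\mathbf 1_{\{Z_e>t\}}]=\rho_e(t)b_e$, and hence
$$\Sigma^{-1}\preceq\mathbb E[\nabla V\nabla V^\top]=Q+\sum_e2\alpha\rho_e(0)\,b_eb_e^\top.\tag{4.2}$$
Orient the edge so that $q=\mathbb P(Z_e>0)\le\frac12$, and let $\Lambda(t)=-\log\mathbb P(Z_e>t)$. Apply (4.1) at the endpoint with coefficient $+1$ to get
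$$\Lambda'(t)\le8\alpha+\sqrt{2L_0\Lambda(t)} .$$
The function $\Lambda$ is increasing, and $\Lambda(-2h)\le\log2$ by Markov's inequality. Therefore
$$\Lambda(0)\le\log2+16\alpha h+2h\sqrt{2L_0\Lambda(0)}\le\log2+16\alpha h+4L_0h^2+\tfrac12\Lambda(0).$$
This gives $\Lambda(0)\le2(1+2\beta h)^2$, and then $\rho_e(0)=q\Lambda'(0)\le4\beta(1+\beta h)q$. On the other hand, (2.4) gives
$$\omega_e\ge\frac{4\alpha^2q(1-q)}{1+2\alpha h}\ge\frac{2\alpha^2q}{1+\beta h}.$$
Comparison with (4.2) proves the upper bound. Since $q=e^{-\Lambda(0)}$, we also obtain $\omega_e\ge\omega_{\rm an}$.

(ii) Fix a pixel $i$ and a unit vector $t\in\mathbb R^2$. Put $Z=B_iX$ and $\widehat Z=Z/\|Z\|$. Let $k\in\mathbb R^d$ have entries $t_1,t_2$ at the two forward neighbours of $i$, and zero elsewhere. Then $B_ik=t$, and (4.1) gives $\mathbb E\langle\nabla V,k\rangle^2\le2\beta^2$.

The Hessian of the Euclidean norm is locally integrable in the plane, and $Z$ has a bounded density. Integration by parts gives
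$$\mathbb E[\nabla V\nabla V^\top]=Q+\sum_iB_i^\top J_iB_i,\qquad J_i=\alpha\,\mathbb E\frac{I-\widehat Z\widehat Z^\top}{\|Z\|},$$
and also $t^\top J_it=\alpha\,\mathbb E[\langle\nabla V,k\rangle\langle\widehat Z,t\rangle]\le2\alpha\beta$. This proves the upper bound.

For the lower bound, note that the density of $\langle Z,t\rangle$ at a point $a$ equals
$$\mathbb E\big[\langle\nabla V,k\rangle\mathbf 1_{\{\langle Z,t\rangle>a\}}\big]\le\tfrac12\mathbb E|\langle\nabla V,k\rangle|\le\beta .$$
This holds for every unit vector $t$. So $Z$ lies in any given strip of width $w$ with probability at most $\beta w$.

Let $s^2=\operatorname{Var}\langle\widehat Z,t\rangle$. By the inequalities of Markov and Chebyshev, with probability at least $\frac12$ we have both $\|Z\|\le4h$ and $|\langle\widehat Z,t\rangle-\mathbb E\langle\widehat Z,t\rangle|\le2s$. For $a,b\in[0,\pi]$ we have $|\cos a-\cos b|\ge2(a-b)^2/\pi^2$. The second condition therefore confines $\widehat Z$ to two arcs of length at most $\pi\sqrt{2s}$. Together, the conditions confine $Z$ to two strips of width $4\pi h\sqrt{2s}$. Hence
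$$\tfrac12\le8\pi\beta h\sqrt{2s},\qquad\text{so}\qquad s^2\ge c(\beta h)^{-4}.$$
Since $Y_i=\alpha B_i^\top\widehat Z$, inequality (2.5) gives $\Omega_i\succeq c\,\alpha^2(1+\beta h)^{-5}B_i^\top B_i$. Summing over $i$ completes the proof. ∎

**Corollary 4.4.** Let $A$ be periodic convolution with a nonnegative kernel $(a_k)_{k\in\mathbb Z^2}$ satisfying $\sum_ka_k=1$ and $\sum_ka_k\|k\|^2\le r^2$, where $r>0$. Let $\omega$ be $\omega_{\rm an}$ or $\omega_{\rm iso}$, according to the prior. Then $L_0\le\sigma^{-2}$, and
$$\|\Sigma\|_{\rm op}\le\frac1{\lambda_0},\qquad\lambda_{\rm gap}\ge\frac{c\,\lambda_0}{\log(d+1)},\qquad\text{where}\quad\lambda_0=\min\Big\{\frac1{4\sigma^2},\frac{4\omega}{\pi^2r^2}\Big\}.$$

*Proof.* Each column of $A$ is a probability vector, so $L_0\le\sigma^{-2}$. The Fourier basis diagonalizes $Q+\omega B^\top B$. At a frequency $\xi\in[-\pi,\pi]^2$ with $\|\xi\|\le1/r$, the symbol of $A$ has real part at least $1-r^2\|\xi\|^2/2\ge\frac12$. At every other frequency, the symbol of $B^\top B$ is at least $4\|\xi\|^2/\pi^2\ge4/(\pi r)^2$. Thus $\lambda_{\min}(M)\ge\lambda_0$ by Theorem 4.3, and Theorem 3.4 and Corollary 4.1 apply. ∎

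The constant $\lambda_0$ does not involve the smallest singular value of $A$, which may be zero. Once $L_0$ is replaced by its bound $\sigma^{-2}$, it depends on the data and on the number of pixels only through $h$.

Linear test functions give $\lambda_{\rm gap}\le\lambda_{\min}(\Sigma^{-1})$. Theorem 4.3 therefore bounds the gap from both sides by $\lambda_{\min}(M)$, up to the stated factors and the logarithm. In particular, if exponentially small weights make $\lambda_{\min}(M)$ exponentially small in the anisotropic case, then the diffusion really is slow.

### 4.3 Hard Constraints

Constraints can be treated as limits of steep hinge functions.

**Corollary 4.5.** Let $K=\{x:\langle a_j,x\rangle\le1,\ j\le m\}\subset\mathbb R^d$ be a polytope with centroid zero, whose inequalities define distinct facets $K_j$. Put
$$w_j=d\,\frac{\operatorname{vol}\big(\operatorname{conv}(\{0\}\cup K_j)\big)}{\operatorname{vol}(K)},\qquad\text{so that}\qquad\sum_jw_j=d .$$
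Then the uniform distribution on $K$ satisfies $\Sigma^{-1}\succeq\sum_jw_ja_ja_j^\top$.

*Proof.* Apply Theorem 3.4 with $F=0$ and $G_j(x)=\alpha(\langle a_j,x\rangle-1)_+$, and let $\alpha\to\infty$. By dominated convergence, the mean tends to zero, the covariance tends to $\Sigma$, and both $\mathbb EG_j(X)$ and $q_j=\mathbb P(\langle a_j,X\rangle>1)$ tend to zero.

The dual sample is $0$ or $\alpha a_j$. These values have mean inexactness $o(1)$ and $\alpha(1+o(1))$, respectively. Minimizing over $c$ as in Example 2.4 gives
$$\Omega_j=(1+o(1))\,\alpha q_j\,a_ja_j^\top .$$
Integrate the density along the outward normal rays from the relative interior of $K_j$, rescaling the distance by $\alpha$. Fatou's lemma gives
$$\liminf_{\alpha\to\infty}\alpha q_j\ge\frac{\operatorname{vol}_{d-1}(K_j)}{\|a_j\|\operatorname{vol}(K)}=w_j .\qquad∎$$

The matrix $\sum_jw_ja_ja_j^\top$ is the Hessian of a weighted logarithmic barrier at the centroid. By [14], the uniform law has Poincaré constant $O(\log(d+1))$ in this fixed metric. For comparison, the sampler of [11] works with the unweighted barrier, for which the corresponding bound is of order $m$.

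As an example, take a connected, edge-transitive simple graph with $N\ge2$ vertices and edge set $E$. Let $X$ be uniform among the real functions that vanish at one fixed vertex and change by at most one across each edge. By symmetry, all $2|E|$ constraints have weight $(N-1)/(2|E|)$. Corollary 4.5 gives
$$\operatorname{Var}(X_u-X_v)\le\frac{|E|}{N-1}\,R_{\rm eff}(u,v),$$
where $R_{\rm eff}$ is the effective resistance. On a discrete torus with equal sides, this is $O(\log N)$ in dimension two and bounded in each fixed dimension of at least three. This model is the hammock potential of Brascamp, Lieb and Lebowitz [4]. A logarithmic lower bound in dimension two is proved in [16], and upper bounds for other convex potentials are proved in [12]. Classical bounds for strongly convex gradient potentials go back to [3]; see also the survey [2].

**Remark 4.6.** Theorem 3.4 has no dimension-free converse in general. For $d\ge2$, consider the polytope $\{|x_j|+|x_d|\le1,\ j<d\}$. The last diagonal entry of $\sum_jw_ja_ja_j^\top$ is $d$, while $\operatorname{Var}X_d=2/((d+1)(d+2))$. The bound is off by a factor of order $d$ in this direction. A matching estimate such as Theorem 4.3 must therefore use further information about the potential.

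## 5 Conclusion

We proved that the fluctuations of the dual variables, discounted by their mean inexactness, give a sharp lower bound on the precision matrix of every composite log-concave posterior. For TV posteriors with Gaussian noise, this reduces the covariance and the spectral gap to a weighted Tikhonov matrix, up to local factors and, for the gap, one logarithm. When the mean contrast is bounded, Langevin diffusion for deblurring relaxes in time $O(\log d)$ even if the blur is singular.

The weights and the mean contrast are posterior averages, and we have not bounded them from the data alone. Such bounds, and an analysis of samplers that learn the matrix $M$ as they run, are left open.
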